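# Estimating the inter-arrival time density of Markov renewal processes in a multiplicative model with unknown exponent

Claude

*Autonomous unpublished manuscript*

**Abstract**

In a stationary Markov renewal process, let each inter-arrival time be a power of the jump size times an independent factor. For a known exponent, Greenwood, Schick and Wefelmeyer estimate the inter-arrival time density at the parametric rate at a point where it is Hölder of order greater than 1/2. We construct an asymptotically linear estimator under the same Hölder condition when the exponent is unknown, and we replace uniform ergodicity by polynomial mixing. No density needs to be differentiable. We assume that the logarithm of the factor has a bounded density, and that the jump size has small positive and negative moments and a density with a logarithmic amount of $L_2$-smoothness. If the Fisher information for scale of the factor is infinite, a corrected estimator has exactly the expansion obtained with known exponent. When the logarithm of the jump size is bounded and has a bounded density, our smoothness condition is necessary and sufficient for uniformly asymptotically normal estimation over Hölder classes of order strictly between 1/2 and 1.

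*AMS subject classifications.* Primary: 62G07, 62M05; secondary: 62G20.

*Keywords.* Local von Mises statistic, asymptotically linear estimator, density estimator, min–max estimator, strong mixing.

## 1 Introduction

Suppose that we observe the states and jump times $(X_0,T_0),\dots,(X_n,T_n)$ of a Markov renewal process whose embedded chain is real-valued and stationary and has a transition density. Let the inter-arrival times $V_j=T_j-T_{j-1}$ follow the model
$$
V_j=Z_jW_j,\qquad Z_j=|X_j-X_{j-1}|^\alpha. \tag{1.1}
$$
Here $\alpha\ne0$, and the $W_j$ are positive, i.i.d. with density $g$, and independent of the chain. Denote the density of $Z_j$ by $h$. For $s>0$ put $g_s(x)=g(x/s)/s$, and use the same notation for $h$ and for kernels. We want to estimate the density of $V_j$ at a fixed point $v>0$,
$$
\varrho(v)=\int g_z(v)h(z)\,dz .
$$

Greenwood, Schick and Wefelmeyer (2011) treat a *known* $\alpha>0$. They assume that the chain is uniformly ergodic, that $wg(w)$ and $zh(z)$ are bounded and continuous, and that $\varrho$ is Hölder at $v$ with exponent $\xi>1/2$. For a suitable kernel $k$ and bandwidth $b$, they prove that the local von Mises statistic $n^{-2}\sum_{j,l}k_b(v-Z_lW_j)$ equals
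$$
\varrho(v)+\frac1n\sum_{j=1}^n\big(h_{W_j}(v)+g_{Z_j}(v)-2\varrho(v)\big)+o_P(n^{-1/2}). \tag{1.2}
$$
Statistics of this type go back to Frees (1994); see also Giné and Mason (2007).

The exponent will rarely be known. On the logarithmic scale, (1.1) is a linear regression with slope $\alpha$, and the usual approach is to insert an estimator of the regression function into the von Mises statistic. This is done by Schick and Wefelmeyer (2007) for linear processes, by Müller (2012) for nonlinear regression, by Schick and Wefelmeyer (2013) for nonparametric regression, and by Truquet (2016) for location-scale time series. The last paper is closest to our setting. It assumes an error density with two bounded derivatives, as do Schick and Wefelmeyer (2013), and uses a Taylor expansion in the parameter. Under a Hölder condition with $\xi<1$ there is no such expansion. A change of order $n^{-1/2}$ in $\alpha$ can then change $\varrho(v)$ by an amount of order $n^{-\xi/2}$.

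We show that the condition $\xi>1/2$ nevertheless remains sufficient when $\alpha$ is unknown, under mild conditions on the jump size. For each *pair* $(a,c)$ of candidate exponents we construct a statistic $R(a,c)$ that has the same mean as a von Mises statistic based on the true exponent, as soon as one of the two candidates is correct. Our estimator is $\inf_a\sup_c R(a,c)/v$. The device of combining pairwise estimators by minima and maxima is taken from Juditsky and Nemirovski (2018), who use it for linear functionals on finite unions of convex sets; see also Cai and Low (2004). What we add is an explicit construction of $R(a,c)$ by a projection at each frequency, and a proof that the logarithmic factor in the general bounds for such unions can be avoided here.

Section 2 contains the following results. All of them assume only that the strong mixing coefficients are $O(m^{-1-\eta})$ for some $\eta>0$, in place of uniform ergodicity. We keep the Hölder condition and the boundedness of $wg(w)$.

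For known $\alpha$, Proposition 1 obtains (1.2) without continuity of $g$ or $h$, and with $\int zh^2(z)\,dz<\infty$ in place of boundedness of $zh(z)$.

Theorem 1 is the main result. It gives asymptotic linearity for unknown $\alpha$, under a moment condition on the jump size and the condition $\tau(K)=o(1/\log K)$. Here $\tau(K)$ measures the $L_2$-tail of the characteristic function of $\log|X_1-X_0|$ and of its derivative.

Theorem 2 reduces the asymptotic variance under the same assumptions. If $g$ has infinite Fisher information for scale, the resulting estimator satisfies (1.2) itself.

Theorem 3 shows that the condition on $\tau$ is exact for uniform asymptotic normality over Hölder classes with $1/2<\xi<1$, when $\log|X_1-X_0|$ is bounded and has a bounded density. In particular, the assumptions of Greenwood et al. do not by themselves permit uniformly $n^{1/2}$-consistent estimation when $\alpha$ is unknown.

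## 2 Results

Set
$$
S_j=\log|X_j-X_{j-1}|,\qquad \varepsilon_j=\log W_j,\qquad Y_j=\log V_j=\alpha S_j+\varepsilon_j,\qquad t=\log v .
$$
We write $S$ and $\varepsilon$ for $S_1$ and $\varepsilon_1$. Let $p$ be the density of $S$. The density of $\varepsilon$ is $f(x)=e^xg(e^x)$, and that of $Y_j$ is
$$
r(y)=\int f(y-\alpha s)p(s)\,ds=e^y\varrho(e^y).
$$
We use three assumptions.

**(A1)** The $m$-th strong mixing coefficient of $S_1,S_2,\dots$ is $O(m^{-1-\eta})$ for some $\eta>0$.

**(A2)** The function $w\mapsto wg(w)$ is bounded, and $|\varrho(u)-\varrho(v)|=O(|u-v|^\xi)$ as $u\to v$, for some $\xi\in(1/2,1]$.

**(A3)** For some $\eta>0$ we have $E[|X_1-X_0|^\eta+|X_1-X_0|^{-\eta}]<\infty$. Moreover, $\int(1+s^2)p^2(s)\,ds<\infty$.

Assumption (A1) holds for all geometrically ergodic chains. It therefore covers Gaussian autoregressive chains, which are not uniformly ergodic unless they are i.i.d. By (A2), $f$ and $r$ are bounded, and $|r(y)-r(t)|\le C|y-t|^\xi$ for all $y$. Here and below, $C$ is a constant that may change from line to line. If $zh(z)$ is bounded, then so is $p$, and the second part of (A3) follows from the first.

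Let $\varphi(u)=E[e^{\mathrm iuS}]$ and $\varphi_n(u)=n^{-1}\sum_je^{\mathrm iuS_j}$. Under (A3), let $\mu$ and $\sigma^2$ be the mean and variance of $S$, with empirical versions $\bar S$ and $\hat\sigma^2$, and put
$$
\tau(K)=\int_{|u|>K}\big(|\varphi(u)|^2+|\varphi'(u)|^2\big)\,du .
$$
By Plancherel's theorem, $\tau(0)<\infty$, so $\tau(K)\to0$ as $K\to\infty$. Define
$$
H(x)=\frac1{|\alpha|}\,p\Big(\frac{t-x}{\alpha}\Big),\qquad B(x)=\Big(\frac{t-x}{\alpha}-\mu\Big)H(x),\qquad \bar B=B-E[B(\varepsilon)].
$$
Note that $H(\varepsilon_j)=vh_{W_j}(v)$ and $f(t-\alpha S_j)=vg_{Z_j}(v)$. Both have mean $r(t)=v\varrho(v)$.

The inequality of Davydov (1968) bounds the covariance of two random variables by a constant times the product of their $L_q$-norms times their mixing coefficient raised to the power $1-2/q$. Choose $q$ with $(1+\eta)(1-2/q)>1$. Then (A1) gives, for all measurable $F$,
$$
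\operatorname{Var}\Big(\frac1n\sum_{j=1}^nF(S_j)\Big)\le\frac Cn\big(E|F(S)|^q\big)^{2/q}. \tag{2.1}
$$
In particular,
$$
\sup_uE|\varphi_n(u)-\varphi(u)|^2\le C/n,\qquad \sup_uE|\varphi_n'(u)-\varphi'(u)|^2\le C/n, \tag{2.2}
$$
where the second bound uses (A3). We shall also use repeatedly that
$$
E[F^2(\varepsilon)]\le\|f\|_\infty\|F\|_2^2. \tag{2.3}
$$

Throughout, the kernel $k$ is a continuous symmetric density with $\int|x|k(x)\,dx<\infty$ whose characteristic function $\kappa$ vanishes outside $[-1,1]$. An example is $k(x)=\frac{3}{8\pi}\big(\sin(x/4)/(x/4)\big)^4$. For known $\alpha$, the local von Mises statistic on the logarithmic scale is
$$
\tilde r=\frac1{n^2}\sum_{j=1}^n\sum_{l=1}^nk_b(t-\alpha S_l-\varepsilon_j).
$$

**Proposition 1.** *Assume (A1), (A2) and $\int zh^2(z)\,dz<\infty$. If $nb\to\infty$ and $nb^{2\xi}\to0$, then $\tilde r/v$ has the expansion (1.2).*

*Proof.* The condition on $h$ says that $p\in L_2$. With $H_n(x)=n^{-1}\sum_lk_b(t-x-\alpha S_l)$ we have
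$$
\tilde r=\frac1n\sum_{l=1}^n(k_b*f)(t-\alpha S_l)+\frac1n\sum_{j=1}^n\Big(H_n(\varepsilon_j)-\int H_nf\Big).
$$
The first average has mean $(k_b*r)(t)=r(t)+O(b^\xi)=r(t)+o(n^{-1/2})$. The functions $k_b*f-f$ are uniformly bounded and tend to zero in $L_1$. Since $S$ has a density, $(k_b*f-f)(t-\alpha S)$ tends to zero in $q$-th mean. By (2.1), the first average therefore equals $n^{-1}\sum_lf(t-\alpha S_l)+o_P(n^{-1/2})$.

Plancherel's theorem and (2.2) give
$$
2\pi\|H_n-H\|_2^2=\int|\kappa(b\omega)\varphi_n(\alpha\omega)-\varphi(\alpha\omega)|^2\,d\omega=O_P\Big(\frac1{nb}\Big)+o(1).
$$
Given the chain, the terms of the second average are independent and centered. By (2.3), replacing $H_n$ with $H$ causes an error with conditional variance at most $\|f\|_\infty\|H_n-H\|_2^2/n=o_P(1/n)$. □

We now construct an estimator that does not use $\alpha$. Equip $\mathbb C^n$ with the inner product $\langle x,y\rangle=n^{-1}\sum_jx_j\bar y_j$ and the associated norm $\|\cdot\|$. Put
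$$
\mathbf 1=(1,\dots,1),\qquad e(u)=(e^{-\mathrm iuS_1},\dots,e^{-\mathrm iuS_n}).
$$
Let $\lambda(\omega,a,c)$ be the orthogonal projection of $\mathbf 1$ onto the span of $e(a\omega)$ and $e(c\omega)$. If $a\omega=c\omega$, we use the derivative $e'(a\omega)$ as the second vector. Define
$$
R(a,c)=\frac1{2\pi n}\sum_{j=1}^n\int\kappa(b\omega)\,\lambda_j(\omega,a,c)\,e^{\mathrm i\omega(Y_j-t)}\,d\omega .
$$
This statistic is symmetric in $a$ and $c$. It is real, because changing the sign of $\omega$ conjugates the integrand. With $\mathbf 1$ in place of $\lambda$ we would obtain the ordinary kernel estimator of $r(t)$. Projecting onto $e(\alpha\omega)$ alone would give $\tilde r$.

For every $c$ we have $\langle\lambda(\omega,\alpha,c),e(\alpha\omega)\rangle=\langle\mathbf 1,e(\alpha\omega)\rangle=\varphi_n(\alpha\omega)$. Hence
$$
E\big(R(\alpha,c)\mid X_0,\dots,X_n\big)=\frac1{2\pi}\int\kappa(b\omega)\varphi_n(\alpha\omega)E[e^{\mathrm i\omega(\varepsilon-t)}]\,d\omega , \tag{2.4}
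$$
which does not depend on $c$.

Let $\tilde\alpha$ be an $n^{1/2}$-consistent estimator of $\alpha$. We show after the proof of Theorem 1 that one always exists under our assumptions. Let $I$ be the closed interval with center $\tilde\alpha$ and radius $n^{-1/2}\log n$. Our estimator is
$$
\hat\varrho(v)=\frac1v\,\inf_{a\in I}\,\sup_{c\in I}R(a,c).
$$

**Theorem 1.** *Assume (A1)–(A3), and let the bandwidth satisfy $nb/\log^4n\to\infty$ and $nb^{2\xi}\to0$. Then*
$$
\hat\varrho(v)=\varrho(v)+\frac1n\sum_{j=1}^n\Big(h_{W_j}(v)+g_{Z_j}(v)-2\varrho(v)+\frac{(S_j-\mu)\bar B(\varepsilon_j)}{v\sigma^2}\Big)+n^{-1/2}\mathcal R_n, \tag{2.5}
$$
*where*
$$
\mathcal R_n=O_P\big((\tau(n^{1/5})\log n)^{1/2}\big)+o_P(1).
$$
*In particular, $\hat\varrho(v)$ is $n^{1/2}$-consistent if $\tau(K)=O(1/\log K)$, and asymptotically linear if $\tau(K)=o(1/\log K)$.*

*Proof. Step 1: Reduction to the true exponent.* Let $I_0$ be the closed interval with center $\alpha$ and radius $\delta_n=2n^{-1/2}\log n$. With probability tending to one, $\alpha\in I\subset I_0$. On this event,
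$$
\inf_{a\in I}R(a,\alpha)\le v\hat\varrho(v)\le\sup_{c\in I}R(\alpha,c).
$$
By symmetry of $R$,
$$
|v\hat\varrho(v)-R(\alpha,\alpha)|\le\Delta_n:=\sup_{c\in I_0}|R(\alpha,c)-R(\alpha,\alpha)|.
$$

*Step 2: Expansion of $R(\alpha,\alpha)$.* The vector $e(\alpha\omega)$ and the vector with entries $(S_j-\bar S)e_j(\alpha\omega)/\hat\sigma$ form an orthonormal basis of the span of $e(\alpha\omega)$ and $e'(\alpha\omega)$. Therefore
$$
\lambda_j(\omega,\alpha,\alpha)=\frac1n\sum_{l=1}^n\Big(1+\frac{(S_j-\bar S)(S_l-\bar S)}{\hat\sigma^2}\Big)e^{\mathrm i\alpha\omega(S_l-S_j)}.
$$
Fourier inversion gives
$$
R(\alpha,\alpha)=\tilde r+\frac1{n\hat\sigma^2}\sum_{j=1}^n(S_j-\bar S)B_n(\varepsilon_j),\qquad B_n(x)=\frac1n\sum_{l=1}^n(S_l-\bar S)k_b(t-x-\alpha S_l).
$$
The Fourier transforms of $B_n(t-\cdot)$ and $B(t-\cdot)$ are $\kappa(b\omega)(-\mathrm i\varphi_n'-\bar S\varphi_n)(\alpha\omega)$ and $(-\mathrm i\varphi'-\mu\varphi)(\alpha\omega)$. As in Proposition 1, (2.2) yields $\|B_n-B\|_2=o_P(1)$.

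The weights $S_j-\bar S$ sum to zero, so we may subtract $\int B_nf$ from $B_n$. Taking conditional variances and using (2.3), we may then replace $B_n-\int B_nf$ by $\bar B$, with error $o_P(n^{-1/2})$. Since $\bar S$ and $\hat\sigma^2$ are consistent, we get
$$
R(\alpha,\alpha)=\tilde r+\frac1{n\sigma^2}\sum_{j=1}^n(S_j-\mu)\bar B(\varepsilon_j)+o_P(n^{-1/2}).
$$
In view of Proposition 1, it remains to bound $\Delta_n$.

*Step 3: Bounds on the weights.* Put $M=1+\max_{j\le n}|S_j|$ and
$$
z_j(u)=\frac{e^{-\mathrm iuS_j}-\varphi_n(-u)}u=-\mathrm i\int_0^1\Big(S_je^{-\mathrm ixuS_j}-\frac1n\sum_{l=1}^nS_le^{-\mathrm ixuS_l}\Big)dx .
$$
The integral also defines $z_j(0)$. We have
$$
|z_j(u)|\le2\min(M,1/|u|),\qquad|z_j'(u)|\le M^2,\qquad\|z(u)\|^2=\frac{1-|\varphi_n(u)|^2}{u^2}.
$$
We claim that there is a constant $c_*>0$ such that, with probability tending to one,
$$
\|z(u)\|\ge c_*\min(1,1/|u|)\qquad\text{for all }|u|\le n^{1/2}. \tag{2.6}
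$$

For $|u|\le1$ we use the inequality $1-\cos x\ge x^2/3$, valid for $|x|\le1$. It gives
$$
\|z(u)\|^2=\frac1{n^2}\sum_{j,l}\frac{1-\cos(u(S_j-S_l))}{u^2}\ge\frac1{3n^2}\sum_{j,l}(S_j-S_l)^2\,\mathbf 1(|S_j-S_l|\le1).
$$
By ergodicity, the empirical distribution of the $S_j$ converges weakly to the law of $S$, almost surely. Hence the right side converges to a positive constant.

For $|u|\ge1$, note that $\sup_{|u|\ge1}|\varphi(u)|<1$ because $S$ has a density. On an interval of length at least one, every continuously differentiable $F$ satisfies $\sup|F|^2\le2\int(|F|^2+|F'|^2)$. With $F=\varphi_n-\varphi$, this and (2.2) give $E\sup_{|u|\le n^{1/2}}|\varphi_n(u)-\varphi(u)|^2=O(n^{-1/2})$. This proves (2.6).

Now let
$$
N_n=\int_{|u|\le2|\alpha|/b}\big(|\varphi_n(u)-\varphi(u)|^2+|\varphi_n'(u)-\varphi'(u)|^2\big)\,du .
$$
By (2.2), $N_n=O_P(1/(nb))$. Let $\Omega_n$ be the event on which (2.6) holds and
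$$
N_n\le1,\qquad M\le C\log n,\qquad\frac1n\sum_j|S_j|\le E|S|+1 .
$$
This event depends only on the chain. Since $E[e^{\eta|S|}]<\infty$, its probability tends to one if $C$ is large enough. For the rest of the proof we work on $\Omega_n$ and take $n$ large.

Let $c\in I_0$ and $|\omega|\le1/b$, and put $u=(c-\alpha)\omega$. Then $|u|\le\delta_n/b\le n^{1/2}$. The vector $d$ with entries $d_j=e_j(\alpha\omega)z_j(u)$ is orthogonal to $e(\alpha\omega)$ and has norm $\|z(u)\|$. Together with $e(\alpha\omega)$ it spans the space onto which we project. Thus
$$
\lambda(\omega,\alpha,c)=\varphi_n(\alpha\omega)e(\alpha\omega)+\frac{\langle\mathbf 1,d\rangle}{\|d\|^2}\,d,\qquad\langle\mathbf 1,d\rangle=\frac{\varphi_n(c\omega)-\varphi_n(\alpha\omega)\varphi_n(u)}u ,
$$
where the last quotient is extended to $u=0$ by continuity.

We draw three conclusions. First, $|d_j|\le CM\|d\|$ by (2.6). Hence
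$$
\max_j|\lambda_j(\omega,\alpha,c)|\le CM\|\lambda(\omega,\alpha,c)\|. \tag{2.7}
$$
Second, the derivative with respect to $u$ of the projection onto $d$ has operator norm at most $2\|z'(u)\|/\|z(u)\|$. Hence
$$
\|\partial_c\lambda(\omega,\alpha,c)\|\le CM^2|\omega|\max(1,|u|). \tag{2.8}
$$
Third, with $\Phi_n=|\varphi_n|^2+|\varphi_n'|^2$,
$$
\|\lambda(\omega,\alpha,c)\|^2\le C\Big(\Phi_n(\alpha\omega)+\Phi_n(c\omega)+\int_0^1\Phi_n(\alpha\omega+xu)\,dx\Big). \tag{2.9}
$$
For $|u|\ge1$ this follows directly from (2.6). For $|u|\le1$ it follows from (2.6) and the bound
$$
|\langle\mathbf 1,d\rangle|\le\int_0^1|\varphi_n'(\alpha\omega+xu)|\,dx+|\varphi_n(\alpha\omega)|\,\frac1n\sum_j|S_j| .
$$

Each argument of $\Phi_n$ in (2.9) has the form $a\omega$, where $a$ does not depend on $\omega$ and $|\alpha|/2\le|a|\le2|\alpha|$. A change of variables therefore gives, for all $K\ge0$ and $c\in I_0$,
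$$
\int_{K<|\omega|\le1/b}\|\lambda(\omega,\alpha,c)\|^2\,d\omega\le C\big(\tau(|\alpha|K/2)+N_n\big). \tag{2.10}
$$
We use (2.10) for $|\omega|>n^{1/4}$. For $|\omega|\le n^{1/4}$ we have $|u|\le1$, and (2.8) gives
$$
\|\lambda(\omega,\alpha,c)-\lambda(\omega,\alpha,\alpha)\|\le CM^2\delta_n|\omega| .
$$
Combining the two ranges, we obtain for all $c\in I_0$
$$
\int_{|\omega|\le1/b}\|\lambda(\omega,\alpha,c)-\lambda(\omega,\alpha,\alpha)\|^2\,d\omega\le CQ_n,\qquad Q_n=\tau(n^{1/5})+N_n+n^{-1/4}\log^6n. \tag{2.11}
$$

*Step 4: The bound on $\Delta_n$.* Condition on the chain and fix $c\in I_0$. Then $R(\alpha,c)-R(\alpha,\alpha)=n^{-1}\sum_jU_j(\varepsilon_j)$ with the nonrandom real functions
$$
U_j(x)=\frac1{2\pi}\int\kappa(b\omega)\big(\lambda_j(\omega,\alpha,c)-\lambda_j(\omega,\alpha,\alpha)\big)e^{\mathrm i\omega(x+\alpha S_j-t)}\,d\omega .
$$
The summands are independent, and by (2.4) their means add up to zero. Plancherel's theorem, (2.3) and (2.11) give
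$$
\frac1n\sum_j\int U_j^2f\le CQ_n .
$$
The Cauchy–Schwarz inequality, (2.7) and (2.10) with $K=0$ give $\|U_j\|_\infty\le Cb^{-1/2}\log n$.

We apply Bernstein's inequality in the following form. If $n$ independent variables are bounded by $A$ and have average second moment at most $Q$, then their average differs from its mean by more than $(2Qx/n)^{1/2}+2Ax/n$ with probability at most $2e^{-x}$. Take $x=5\log n$, and let $c$ run through a grid in $I_0$ with mesh $n^{-4}$ and at most $n^4$ points. Between grid points, use the bound $|\partial_cR(\alpha,c)|\le CM^2b^{-2}n^{1/2}\le n^3$, which follows from (2.8). With conditional probability at least $1-2/n$ we obtain
$$
n^{1/2}\Delta_n\le C(Q_n\log n)^{1/2}+C(nb)^{-1/2}\log^2n+n^{-1/2}.
$$
By the bandwidth condition, the right side is at most $C(\tau(n^{1/5})\log n)^{1/2}+o_P(1)$. □

The bandwidth $b=(\log n)^5/n$ is admissible for every $\xi>1/2$. The condition $\tau(K)=o(1/\log K)$ holds if $\int(|\varphi(u)|^2+|\varphi'(u)|^2)\log(2+|u|)\,du$ is finite. In particular, it holds if $p(s)$ and $sp(s)$ belong to an $L_2$-Sobolev space of some positive order, however small. This allows jumps and poles in $p$.

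If $E[\varepsilon^2]<\infty$, we can take for $\tilde\alpha$ the least squares slope of $Y_j$ on $S_j$, with an intercept. Given the chain, it is unbiased with variance $\operatorname{Var}(\varepsilon)/(n\hat\sigma^2)$. Without moments, take the zero of the decreasing function
$$
G(a)=\frac1{n^2}\sum_{j,l}(S_j-S_l)\arctan\big(Y_j-Y_l-a(S_j-S_l)\big).
$$
Given the chain, the terms of $G(\alpha)$ are centered, and terms with disjoint indices are independent. Hence $G(\alpha)=O_P(n^{-1/2})$. For $|a-\alpha|\le1$,
$$
-G'(a)\ge\frac1{5n^2}\sum_{j,l}(S_j-S_l)^2\,\mathbf 1(|S_j-S_l|\le1,\ |\varepsilon_j-\varepsilon_l|\le1),
$$
and the right side has a positive limit by ergodicity. The zero of $G$ is therefore $n^{1/2}$-consistent.

The average in (2.5) is asymptotically normal. The terms $g_{Z_j}(v)-\varrho(v)$ are bounded and stationary with summable mixing coefficients, so they obey the central limit theorem of Ibragimov (1962). Given the chain, the remaining terms are independent and centered, and they satisfy Lindeberg's condition by the ergodic theorem. The two parts are therefore asymptotically independent. The asymptotic variance is that of (1.2) plus $E[\bar B^2(\varepsilon)]/(v^2\sigma^2)$.

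This additional variance can be reduced, and sometimes removed. Let $J=\int f'^2/f$ if $f$ has an absolutely continuous version, and $J=\infty$ otherwise. This is the Fisher information for scale of $g$. If $J<\infty$, let $\ell=-f'/f$. Put
$$
B^*=\frac{E[B(\varepsilon)\ell(\varepsilon)]}J\,\ell\quad\text{if }J<\infty,\qquad B^*=0\quad\text{if }J=\infty .
$$
Like Schick and Wefelmeyer (2013), we use an additive correction. Ours is a series estimator in the spirit of Newey (1988), and it does not require us to know whether $J$ is finite. Let $m=\lceil\log n\rceil$ and
$$
\psi=(\tanh,\tanh^2,\dots,\tanh^m)^\top,\qquad\tilde\varepsilon_j=Y_j-\tilde\alpha S_j,\qquad\tilde B(x)=\frac1n\sum_{l=1}^n(S_l-\bar S)k_{1/m}(t-x-\tilde\alpha S_l).
$$
Under the empirical distribution of the residuals $\tilde\varepsilon_j$, let $\hat\Sigma$ be the covariance matrix of $\psi$, let $\hat\nu$ be the mean of $\psi'$, and let $\hat\gamma$ be the covariance of $\psi$ and $\tilde B$. Set
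$$
\hat\beta=(\hat\Sigma+m\hat\nu\hat\nu^\top+m^{-1}\mathrm{Id})^{-1}\hat\gamma,\qquad\hat\varrho^*(v)=\hat\varrho(v)-\frac1{nv\hat\sigma^2}\sum_{j=1}^n(S_j-\bar S)\hat\beta^\top\psi(\tilde\varepsilon_j).
$$

**Theorem 2.** *Let the assumptions of Theorem 1 hold, and let $\tau(K)=o(1/\log K)$. Then*
$$
\hat\varrho^*(v)=\varrho(v)+\frac1n\sum_{j=1}^n\Big(h_{W_j}(v)+g_{Z_j}(v)-2\varrho(v)+\frac{(S_j-\mu)B^*(\varepsilon_j)}{v\sigma^2}\Big)+o_P(n^{-1/2}).
$$
*If $J=\infty$, this is the expansion (1.2).*

*Proof.* Call a random quantity *small* if its norm is $O_P(n^{-1/2}\log^Cn)$ for some $C$. Let
$$
B^{(m)}(x)=(k_{1/m}*B)(x)=E[(S-\mu)k_{1/m}(t-x-\alpha S)].
$$
Define $\Sigma$, $\nu$, $\gamma$ and $\beta$ like their estimators, but with the law of $\varepsilon$ in place of the empirical distribution and with $B^{(m)}$ in place of $\tilde B$.

The functions $\psi$, $\psi'$, $\psi''$, $k_{1/m}'$, $B^{(m)}$ and $(B^{(m)})'$ are bounded by a constant times a power of $m$. The quantity $\max_j|\tilde\varepsilon_j-\varepsilon_j|$ is small. So is $\|\tilde B-B^{(m)}\|_\infty$: first replace $\tilde\alpha$ by $\alpha$ using the mean value theorem, and then apply Fourier inversion on $[-m,m]$ and (2.2). By Chebyshev's inequality, $\hat\Sigma-\Sigma$, $\hat\nu-\nu$ and $\hat\gamma-\gamma$ are now seen to be small. The inverse matrices in $\hat\beta$ and $\beta$ have norm at most $m$. Hence $\hat\beta-\beta$ is small.

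The vector $\beta$ minimizes
$$
x\mapsto\operatorname{Var}\big(B^{(m)}(\varepsilon)-x^\top\psi(\varepsilon)\big)+m(x^\top\nu)^2+|x|^2/m . \tag{2.12}
$$
By (2.3), the value at $x=0$ is bounded in $m$. Thus $|\beta|\le Cm^{1/2}$ and $\beta^\top\nu\to0$.

Write $\bar\psi=\psi-E[\psi(\varepsilon)]$. The average $n^{-1}\sum_j(S_j-\bar S)S_j\psi'(\varepsilon_j)$ differs from its conditional mean $\hat\sigma^2\nu$ by a small quantity. A Taylor expansion therefore shows that, up to a small remainder,
$$
n^{-1/2}\sum_j(S_j-\bar S)\psi(\tilde\varepsilon_j)=n^{-1/2}\sum_j(S_j-\bar S)\bar\psi(\varepsilon_j)-n^{1/2}(\tilde\alpha-\alpha)\hat\sigma^2\nu .
$$
Both terms on the right are $O_P(m^{3/2})$. With $\zeta_n=\beta^\top\bar\psi$ we obtain
$$
n^{-1/2}\sum_j(S_j-\bar S)\hat\beta^\top\psi(\tilde\varepsilon_j)=n^{-1/2}\sum_j(S_j-\bar S)\zeta_n(\varepsilon_j)+o_P(1).
$$
By Theorem 1 and the conditional variance argument of Step 2, it suffices to prove that $\bar B-\zeta_n\to B^*$ in $L_2(f)$.

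Let $\mathcal H$ be the space of centered functions in $L_2(f)$, with norm $\|\cdot\|_f$. The centered polynomials in $\tanh$ form a dense subspace. On this subspace consider the linear functional $\Lambda\zeta=E[\zeta'(\varepsilon)]$. It is bounded if and only if $J<\infty$. This is a version of the variational characterization of Fisher information in Huber (1981, Section 4.4), and we recall the argument.

If $J<\infty$, integration by parts gives $\Lambda\zeta=E[\zeta(\varepsilon)\ell(\varepsilon)]$. Conversely, if $\Lambda$ is bounded, there is an $\ell_0\in\mathcal H$ with $\int\zeta'f=\int\zeta\ell_0f$ for all polynomials $\zeta$ in $\tanh$. By the Weierstrass theorem, these polynomials approximate every compactly supported $C^1$ function uniformly together with its derivative. So $f$ has the integrable weak derivative $-\ell_0f$, and $J<\infty$.

Let $\mathcal N$ be the closure of the kernel of $\Lambda$. If $J=\infty$, then $\mathcal N=\mathcal H$, because an unbounded functional has a dense kernel. If $J<\infty$, then $\mathcal N$ is the orthogonal complement of $\ell$ in $\mathcal H$. In both cases $\bar B$ has distance $\|B^*\|_f$ from $\mathcal N$.

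Insert into (2.12) the coefficients of a fixed element of the kernel, and use that $B^{(m)}\to B$ in $L_2(f)$. Taking the infimum over such elements gives
$$
\limsup_n\|\bar B-\zeta_n\|_f\le\|B^*\|_f .
$$
For $J=\infty$ this is the desired convergence. For $J<\infty$, the projection of $\bar B-\zeta_n$ onto $\ell$ tends to $B^*$, since $\Lambda\zeta_n=\beta^\top\nu\to0$. The orthogonal component then tends to zero by the Pythagorean theorem. □

We comment on the two cases of Theorem 2.

1. Let $J<\infty$. Consider the family, indexed by $\theta$, with exponent $\alpha+\theta$ and error density $f(\cdot+\theta\mu)$. At $\theta=0$ it has score $(S-\mu)\ell(\varepsilon)$ and information $\sigma^2J$, and $r(t)$ has derivative $E[B(\varepsilon)\ell(\varepsilon)]$. The variance that Theorem 2 adds to that of (1.2) is $(E[B(\varepsilon)\ell(\varepsilon)])^2/(v^2\sigma^2J)$. This is the Cramér–Rao bound for $\varrho(v)$ in this family.

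2. Let $W_j$ be uniform on $(0,1)$, so that $J=\infty$, and let $\alpha>0$. Then $r(y)=e^y\int_{y/\alpha}^\infty e^{-\alpha s}p(s)\,ds$. Suppose that $p(s)=|s-t/\alpha|^{-\vartheta}p_0(s)$, where $0<\vartheta<1/2$ and $p_0$ is smooth, compactly supported and positive at $t/\alpha$. Then $\tau(K)=O(K^{2\vartheta-1})$, and the exact Hölder exponent of $\varrho$ at $v$ is $1-\vartheta$. Here $g$ is discontinuous, $h$ is unbounded and $\varrho$ is not differentiable at $v$. Under (A1), the estimator $\hat\varrho^*(v)$ still satisfies (1.2) without knowledge of $\alpha$.

We finally show that the conditions on $\tau$ cannot be weakened by choosing another estimator. Fix the law of the embedded chain. Let $\mathcal P$ be the set of pairs $(\alpha,f)$ such that
$$
1\le\alpha\le2,\qquad\int x^2f(x)\,dx\le L,\qquad|f(x)-f(y)|\le L|x-y|^\xi\quad\text{for all }x,y .
$$
These densities $f$ are uniformly bounded, and (A2) holds throughout $\mathcal P$. Call an estimator of $\varrho(v)$ *uniformly $n^{1/2}$-consistent* if $n^{1/2}$ times its error is tight along every sequence in $\mathcal P$. Call it *uniformly asymptotically normal* if, in addition, all limit points of the laws of this rescaled error are centered normal, with variance zero allowed. The estimator may depend on the law of the chain.

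**Theorem 3.** *Assume (A1), and let $S$ and its density $p$ be bounded. Let $1/2<\xi<1$, and let $L$ be sufficiently large.*

*(a) A uniformly $n^{1/2}$-consistent estimator of $\varrho(v)$ exists if and only if $\tau(K)=O(1/\log K)$.*

*(b) A uniformly asymptotically normal estimator of $\varrho(v)$ exists if and only if $\tau(K)=o(1/\log K)$.*

*Proof. Sufficiency.* Assumption (A3) holds. Take $\hat\varrho(v)$ with the least squares estimator $\tilde\alpha$, which is $n^{1/2}$-consistent uniformly over $\mathcal P$. The constants in Steps 3 and 4 of the proof of Theorem 1 can be chosen uniformly over $\mathcal P$. It therefore suffices to show that $R(\alpha,\alpha)/v$ is uniformly asymptotically normal.

Consider a sequence $(\alpha_n,f_n)$ in $\mathcal P$. By the Arzelà–Ascoli theorem and the moment bound, we may assume that $\alpha_n\to\alpha$ and that $f_n\to f$ locally uniformly and in $L_1$. The bias is uniformly $O(b^\xi)$, and $(k_b*f_n)(t-\alpha_ns)\to f(t-\alpha s)$ uniformly on the support of $p$. Since dilations act continuously on $L_2$, the functions $H_n$ and $B_n$ still converge in $L_2$, in probability, to the functions $H$ and $B$ that belong to the limit $\alpha$. The arguments of Proposition 1 and Step 2 thus give the same linear approximation, with $H(\varepsilon_j)$ and $B(\varepsilon_j)$ centered under $f_n$. The summands are bounded and their variances converge. Asymptotic normality follows as after Theorem 1.

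*Necessity.* We compare one model with a mixture over the exponent, using the standard second moment method; see Ingster and Suslina (2003). Choose
$$
1/2<\gamma_0<\gamma_1<\gamma_2<1/(2\xi),
$$
and put $\delta=n^{-\gamma_0}$, $K_1=n^{\gamma_1}$ and $K_2=n^{\gamma_2}$. Let $A$ be the difference of the uniform densities on $[-1/K_2,1/K_2]$ and $[-1/K_1,1/K_1]$, and set $\chi=p*A*A$.

Suppose $|S|\le s_0$. For large $n$, the function $\chi$ vanishes outside $[-s_0-1,s_0+1]$ and satisfies
$$
\int\chi=0,\qquad\|\chi\|_\infty\le C,\qquad\|\chi'\|_\infty\le CK_2 .
$$
Its Fourier transform is $\hat\chi=\Psi\varphi$ with
$$
\Psi(u)=\Big(\frac{\sin(u/K_2)}{u/K_2}-\frac{\sin(u/K_1)}{u/K_1}\Big)^2 .
$$
We have $0\le\Psi(u)\le\min(4,(u/K_1)^4)$ for all $u$, and $\Psi(u)\ge1/4$ for $4K_1\le|u|\le K_2$. Hence
$$
D_n:=\int\chi p=\frac1{2\pi}\int\Psi|\varphi|^2\ge\frac1{8\pi}\int_{4K_1\le|u|\le K_2}|\varphi|^2,\qquad\|\chi\|_2^2\le4D_n .
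$$

We first show that $D_n=O(1/\log n)$ implies $\tau(K)=O(1/\log K)$, and likewise with $o$ in place of $O$. Fix $1<\vartheta<\gamma_2/\gamma_1$. For large $K$ and $n=\lfloor(K/4)^{1/\gamma_1}\rfloor$, the interval $[K,K^\vartheta]$ lies in $[4K_1,K_2]$. So the integral of $|\varphi|^2$ over $[K,K^\vartheta]$ is $O(1/\log K)$, respectively $o(1/\log K)$. Applying this to $K,K^\vartheta,K^{\vartheta^2},\dots$ and summing a geometric series gives the same order for $\int_{|u|>K}|\varphi|^2$. Since $p$ has compact support, $\varphi'$ is the convolution of $\varphi$ with a Schwartz function. Young's inequality then gives
$$
\int_{|u|>2K}|\varphi'|^2\le C\int_{|u|>K}|\varphi|^2+C/K,
$$
and the implication follows.

If the condition in (b) fails, there is therefore a subsequence along which $D_n\log n$ is bounded away from zero. If the condition in (a) fails, there is one along which $D_n\log n\to\infty$. We restrict $n$ to such a subsequence.

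Let $f_*$ be a compactly supported density with a smooth square root, equal to a constant $c_0>0$ on the interval $|x|\le|t|+3s_0+2$. Let $L$ be larger than its second moment and its Hölder constant. Put
$$
\gamma_3=\frac{\gamma_1-\gamma_0}4,\qquad\theta=\Big(\frac{\gamma_3c_0\log n}{8nD_n}\Big)^{1/2}=O(n^{-1/2}\log n).
$$
For $a\in[1,1+\delta]$ define
$$
f^{(a)}(x)=f_*(x)+\theta\chi\big((t-x)/a\big).
$$
The perturbation integrates to zero, tends to zero uniformly, and is supported where $f_*=c_0$. Its Hölder constant is at most $C\theta K_2^\xi$, which tends to zero. Thus $(a,f^{(a)})\in\mathcal P$ for large $n$.

Let $P_*$ and $P_a$ be the laws of the data under $(1,f_*)$ and $(a,f^{(a)})$. Then $r(t)=c_0$ under $P_*$, and $r(t)=c_0+\theta D_n$ under every $P_a$. The difference satisfies
$$
n^{1/2}\theta D_n=(\gamma_3c_0D_n\log n/8)^{1/2}. \tag{2.13}
$$
We claim that the total variation distance between $P_*$ and $\bar P=\delta^{-1}\int_1^{1+\delta}P_a\,da$ tends to zero.

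Under $P_a$, the conditional density of $Y_j$ given $S_j=s$ is $f_*(y-as)+\theta\chi(s+(t-y)/a)$. Let $P_a'$ be the law obtained by replacing $f_*(y-as)$ with $f_*(y-s)$. Wherever the term with $\chi$ is nonzero, both of these equal $c_0$. The squared Hellinger distance between $P_a$ and $P_a'$ is therefore at most
$$
n\sup_{|s|\le s_0}\int\big(f_*^{1/2}(y-as)-f_*^{1/2}(y-s)\big)^2dy\le Cn\delta^2\to0 .
$$
So it suffices to prove the claim for $P_a'$.

The density of $P_a'$ with respect to $P_*$ is
$$
\mathcal L_a=\prod_{j=1}^n\Big(1+\frac\theta{c_0}\chi\big(S_j+(t-Y_j)/a\big)\Big).
$$
Writing $E_*$ for expectation under $P_*$, we have
$$
E_*(\mathcal L_a\mathcal L_c\mid X_0,\dots,X_n)=\prod_{j=1}^n\big(1+\Gamma_{a,c}(S_j)\big),\qquad\Gamma_{a,c}(s)=\frac{\theta^2}{c_0}\int\chi(s+x/a)\chi(s+x/c)\,dx .
$$
The factors are nonnegative, and $|\Gamma_{a,c}|\le2\theta^2\|\chi\|_2^2/c_0\le\gamma_3n^{-1}\log n$. Using $1+x\le e^x\le1+|x|e^{|x|}$, we find
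$$
E_*[\mathcal L_a\mathcal L_c]\le1+n^{\gamma_3}E\Big|\sum_j\Gamma_{a,c}(S_j)\Big| .
$$
By Plancherel's theorem,
$$
\sum_j\Gamma_{a,c}(S_j)=\frac{n\theta^2ac}{2\pi c_0}\int\hat\chi(a\omega)\overline{\hat\chi(c\omega)}\,\varphi_n((c-a)\omega)\,d\omega .
$$
Bound $|\hat\chi(a\omega)\hat\chi(c\omega)|$ by $|\hat\chi(a\omega)|^2+|\hat\chi(c\omega)|^2$. After averaging over $a$ and $c$, the two terms contribute equally, so we consider the first. By (2.2) and the Cauchy–Schwarz inequality,
$$
\frac1\delta\int_1^{1+\delta}E|\varphi_n((c-a)\omega)|\,dc\le Cn^{-1/2}+\|\varphi\|_2(\delta|\omega|)^{-1/2}.
$$
Moreover, $\Psi^2(u)|u|^{-1/2}\le CK_1^{-1/2}$ for all $u\neq0$. Hence $\bar{\mathcal L}=\delta^{-1}\int_1^{1+\delta}\mathcal L_a\,da$ satisfies
$$
E_*[(\bar{\mathcal L}-1)^2]\le Cn^{\gamma_3}(\log n)^2\big(n^{-1/2}+(\delta K_1)^{-1/2}\big)\to0,
$$
because $(\delta K_1)^{-1/2}=n^{-2\gamma_3}$ and $\gamma_3<1/8$. This proves the claim.

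Suppose that the condition in (a) fails, so that (2.13) tends to infinity. By the claim, any estimator of $r(t)$ has an error of at least $\theta D_n/2$ with probability at least $1/2-o(1)$, under $P_*$ or under some $P_a$. It is therefore not uniformly $n^{1/2}$-consistent.

Suppose that the condition in (b) fails, so that (2.13) is at least $2c_1$ for some $c_1>0$. Assume that $\hat r$ is a uniformly asymptotically normal estimator of $r(t)$, and consider the event $\{n^{1/2}(\hat r-c_0)>c_1\}$. Along a further subsequence, its probability under $P_*$ has a limit smaller than $1/2$. Under every sequence $P_{a_n}$, and hence under $\bar P$, the limit inferior of its probability is at least $1/2$. This contradicts the claim. □

The sufficiency argument also shows that, for known $\alpha$, the estimator $\tilde r/v$ is uniformly asymptotically normal with no rate condition on $\tau$. In the setting of Theorem 3, the logarithmic condition is thus due entirely to the unknown exponent.

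The condition can fail under all the assumptions of Greenwood, Schick and Wefelmeyer (2011). Let $p_0$ be smooth, positive on $(0,\log3)$ and zero elsewhere. Take $p(s)$ proportional to
$$
p_0(s)\Big(2+\sum_{l\ge1}l^{-2}\cos(2^{2^l}s)\Big).
$$
This density is continuous. For large $l$, the value $\tau(2^{2^l-1})$ is at least a positive multiple of $l^{-4}$, so $\tau(K)\log K$ is unbounded. Let $(X_0,X_1)$ have the symmetric density
$$
\frac{p(\log|x-y|)}{2|x-y|(6-|x-y|)},\qquad x,y\in[0,6],\quad 1<|x-y|<3 .
$$
Then $S$ has density $p$. The transition density is continuous, and the two-step transition density is positive for $|x-y|<1$. Some iterate is therefore bounded away from zero on $[0,6]^2$, and the chain is uniformly ergodic. For this chain, (1.2) holds at every point of $\mathcal P$ when $\alpha$ is known. By Theorem 3, no estimator is uniformly $n^{1/2}$-consistent when $\alpha$ is unknown.

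## References

[1] Cai, T. T. and Low, M. G. (2004). Minimax estimation of linear functionals over nonconvex parameter spaces. *Ann. Statist.* **32**, 552–576.

[2] Davydov, Yu. A. (1968). Convergence of distributions generated by stationary stochastic processes. *Theory Probab. Appl.* **13**, 691–696.

[3] Frees, E. W. (1994). Estimating densities of functions of observations. *J. Amer. Statist. Assoc.* **89**, 517–525.

[4] Giné, E. and Mason, D. M. (2007). On local U-statistic processes and the estimation of densities of functions of several sample variables. *Ann. Statist.* **35**, 1105–1145.

[5] Greenwood, P. E., Schick, A. and Wefelmeyer, W. (2011). Estimating the inter-arrival time density of Markov renewal processes under structural assumptions on the transition distribution. *Statist. Probab. Lett.* **81**, 277–282.

[6] Huber, P. J. (1981). *Robust Statistics.* Wiley, New York.

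[7] Ibragimov, I. A. (1962). Some limit theorems for stationary processes. *Theory Probab. Appl.* **7**, 349–382.

[8] Ingster, Yu. I. and Suslina, I. A. (2003). *Nonparametric Goodness-of-Fit Testing Under Gaussian Models.* Lecture Notes in Statistics 169, Springer, New York.

[9] Juditsky, A. and Nemirovski, A. (2018). Near-optimal recovery of linear and N-convex functions on unions of convex sets. arXiv:1804.00355.

[10] Müller, U. U. (2012). Estimating the density of a possibly missing response variable in nonlinear regression. *J. Statist. Plann. Inference* **142**, 1198–1214.

[11] Newey, W. K. (1988). Adaptive estimation of regression models via moment restrictions. *J. Econometrics* **38**, 301–339.

[12] Schick, A. and Wefelmeyer, W. (2007). Uniformly root-n consistent density estimators for weakly dependent invertible linear processes. *Ann. Statist.* **35**, 815–843.

[13] Schick, A. and Wefelmeyer, W. (2013). Uniform convergence of convolution estimators for the response density in nonparametric regression. *Bernoulli* **19**, 2250–2276.

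[14] Truquet, L. (2016). Root-n consistent estimation of the marginal density in some time series models. arXiv:1610.09272.
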